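\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\uG}{\underline{G}}

\title{Approximating the College Application Problem\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The college application problem asks for an affordable set of independent two-point random variables whose expected maximum is as large as possible. For $m$ colleges, Kapur and Hong (2022) gave an approximation scheme that runs in $O(m^3/\varepsilon)$-time. We give a deterministic scheme that runs in $\Ot(m+\min\{m/\varepsilon,\,h/\varepsilon^2,\,1/\varepsilon^3\})$-time, where $h$ is the largest number of applications the student can afford. The fees and the budget $H$ are integers, the budget is never exceeded, and $\Ot$ hides powers of $\log(mH/\varepsilon)$. The scheme combines a dynamic program whose errors do not grow with the number of colleges, a screening rule that limits the states at which each college is considered, and a reduction of any market to $\Ot(1/\varepsilon^2)$ colleges.
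\end{abstract}

\section{Introduction}

We study the optimization problem
\begin{equation}\label{problem}
\begin{split}
\text{maximize}\quad & v(\X)=\operatorname{E}\bigl[\max(\{0\}\cup\{t_jZ_j: j\in\X\})\bigr]\\
\text{subject to}\quad & \X\subseteq\{1,\dots,m\},\quad \sum_{j\in\X}g_j\le H,
\end{split}
\end{equation}
where the $Z_j$ are independent Bernoulli variables with means $f_j$. School $j$ charges the fee $g_j\le H$, admits the student with probability $f_j$, and offers her the utility $t_j\ge0$. She applies to the \emph{portfolio} $\X$ and accepts her best offer. We write $\OPT$ for the optimal valuation and $h$ for the largest size of a feasible portfolio. A positive outside utility can be subtracted from every $t_j$ (dropping the schools that fall below it), which only makes a relative guarantee harder to meet.

Kapur and Hong (2022) named \eqref{problem} the college application problem and proved that its decision form is NP-complete. Their strongest algorithmic result for general fees is a fully polynomial-time approximation scheme (FPTAS) that runs in $O(m^3/\varepsilon)$-time. We improve it as follows.

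\begin{theorem}[Near-linear approximation scheme]\label{main}
Let the fees and the budget be integers. For every $\varepsilon\in(0,1)$, a deterministic algorithm finds a feasible portfolio of valuation at least $(1-\varepsilon)\OPT$ in time
\[
\Ot\Bigl(m+\min\Bigl\{\frac m\varepsilon,\ \frac h{\varepsilon^2},\ \frac1{\varepsilon^3}\Bigr\}\Bigr).
\]
\end{theorem}

Throughout, $\Ot$ hides a fixed power of $\log(mH/\varepsilon)$. After $\Ot(m)$ arithmetic operations that round the $f_j$ and $t_j$, every number we handle has $\Ot(1)$ bits. Since the input must be read, the dependence on $m$ is optimal up to the hidden factor. That factor involves $\log H$, whereas the operation count of Kapur and Hong is independent of the fees and allows them to be real.

\subsection{Methodological orientation}

When all fees are equal, a greedy algorithm is exact (Chade and Smith 2006; Kapur and Hong 2022). For more general distributions, approximation schemes are known that are not fully polynomial (Segev and Singla 2021; Liu 2026). For \eqref{problem} itself, we know of no published bound better than $O(m^3/\varepsilon)$. Guessing $\OPT$ within a factor of two lowers that bound to $\Ot(m^2/\varepsilon)$ in a routine way. The remaining extra factor of $m$ arises because the dynamic program rounds once per school and therefore needs a grid of mesh $\varepsilon/m$.

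Faster schemes exist for additive objectives. The knapsack problem can be approximated in $\Ot(m+\varepsilon^{-2})$-time (Chen et al.\ 2024; Mao 2024), and Chen et al.\ (2026) replace the exponent 2 by that of $(\min,+)$-convolution. Ashvinkumar (2026) approximates restricted shortest paths in near-linear time when both criteria are relaxed. These results do not apply to \eqref{problem}, where a school's contribution depends on the valuation already achieved. In particular, the trade-off curves of two groups of schools do not determine the curve of their union.

Our dynamic program avoids rounding valuations to a grid. It builds each table by cutting and pasting a few pieces of the previous one. The new table may be poor at any given point, but it is nearly as good as the better alternative in every smoothly weighted average, and this property passes from one school to the next.

Several supporting ideas are borrowed. The tables are weight-balanced trees (Nievergelt and Reingold 1973), joined as in Blelloch et al.\ (2016), with shared subtrees as in Rytter (2003). The screening rule is a deterministic use of the principle that perturbed instances have few undominated solutions (Beier and V\"ocking 2004), and its doubling step is a form of region growing (Awerbuch 1985). The reduction of the market follows the exchange arguments for knapsack of Bringmann (2024), Jin (2024), and Vaughn (2026).

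\subsection{Structure of this paper}

Section \ref{prelim} normalizes the market. Section \ref{dp} presents the dynamic program, which gives the bound $\Ot(m/\varepsilon)$. Section \ref{reduce} obtains the other two bounds and proves Theorem \ref{main}. Section \ref{concl} lists open questions.

\section{Notation and preliminary results}\label{prelim}

We assume that $m\ge2$, $H\ge1$, $\OPT>0$, and $\varepsilon\le1/2$. It suffices to achieve the ratio $1-O(\varepsilon)$.

\subsection{Portfolios as compositions}

Associate with school $j$ the nondecreasing, 1-Lipschitz map
\[
\Phi_j(x)=(1-f_j)x+f_jt_j .
\]
We call $\Phi_j(x)-x=f_j(t_j-x)$ the \emph{gain} of $j$ at the \emph{state} $x$.

\begin{lemma}[Properties of the valuation]\label{basic}
\leavevmode
\begin{enumerate}
\item[(a)] Applying the maps $\Phi_j$, $j\in\X$, successively to $0$ gives at most $v(\X)$. Equality holds if they are applied in ascending order of $t_j$.
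\item[(b)] The valuation is nondecreasing in each $f_j$ and $t_j$. Multiplying the $f_j$, or the $t_j$, by factors in $[1-\gamma,1]$ leaves a valuation of at least $(1-\gamma)v(\X)$. Lowering each $t_j$ by at most $\gamma$ leaves at least $v(\X)-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, the composition is the expected utility of a student who attends the last school in the sequence that admits her. This proves (a). Scaling the $f_j$ amounts to revoking each offer independently with probability at most $\gamma$, so the best offer survives with probability at least $1-\gamma$. The remaining claims are immediate from \eqref{problem}.
\end{proof}

\subsection{Normalizing the market}

\begin{lemma}[Rounding the data]\label{normal}
At a loss of $O(\varepsilon)\OPT$, we may assume that every $f_j<1$ and that all $f_j$ and $t_j$ are positive dyadic rationals with $O(\log(m/\varepsilon))$ bits.
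\end{lemma}

\begin{proof}
Scale the utilities so that $\max_jf_jt_j=1$. Then $\OPT\ge1$, and all valuations are at most $m$. Delete the schools with $f_jt_j<\varepsilon/m$, losing at most $\varepsilon$. Let $\tau=m^2/\varepsilon$, and whenever $t_j>\tau$, replace $(f_j,t_j)$ by $(f_jt_j/\tau,\tau)$. This keeps the utilities in order and changes $\Phi_j$ by at most $m/\tau$ on $[0,m]$. Hence it changes each valuation by at most $\varepsilon$. Now $f_j\ge\varepsilon^2/m^3$ and $\varepsilon/m\le t_j\le\tau$. Round these numbers strictly down with relative error at most $\varepsilon$ and apply Lemma \ref{basic}(b).
\end{proof}

Call a dyadic rational \emph{short} if it has $\Ot(1)$ bits. In Sections \ref{dp} and \ref{screening}, we assume that the data are short, $0<f_j<1$, $t_j\ge0$, and $f_jt_j\le1$. We also fix a power of two $\zeta\le1/2$ with $\log(1/\zeta)=O(\log(1/\varepsilon))$, and the grid $\Gamma=\{0,\zeta,2\zeta,\dots,1\}$.

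\section{A dynamic program based on splicing}\label{dp}

Index the schools so that $t_1\le\dots\le t_m$. The dynamic program receives a set $\Gamma_j\subseteq\Gamma$ for each school, indicating the states at which that school should be considered.

\begin{definition}[Covered portfolio]
A feasible portfolio $\X$ is \emph{covered} if $v(\X)\le1$ and, for each $j\in\X$, the state $v(\X\cap\{1,\dots,j-1\})$ is within $\zeta$ of a point of $\Gamma_j$.
\end{definition}

If all $\Gamma_j=\Gamma$, then every feasible portfolio of valuation at most $1$ is covered.

We use the following parameters. Let $K=(m+2)H$, let $\eta$ be the largest power of two not exceeding $1/(100m)$, and let $L=\lceil\log_2(K/\eta)\rceil$. Let $\sigma$ and $\rho$ be the largest powers of two with $\sigma\le\zeta/(6L)$ and $\rho\le\eta\sigma/K$. Finally, put $\beta=\eta2^{-L-3}$ and $\Delta=\sigma/1024$. We divide $(0,1]$ into half-open \emph{windows} of length $\Delta$.

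\subsection{Splicing two functions}

\begin{definition}[Gentle weight]
A function $\psi$ on $[0,1]$ is \emph{gentle} if $\psi(u)=\psi(0)\bigl(1+\sum_{r\ge1}c_ru^r\bigr)$, where $\psi(0)>0$ and $|c_r|\le6\cdot512^{-r}$.
\end{definition}

The pointwise minimum of two step functions may switch between them very often. The next lemma shows that one switch suffices to compete with both functions under all gentle weights at once.

\begin{lemma}[Splicing]\label{splice}
Let $A,B:(0,1]\to[0,K]$ be step functions. Suppose that $\int_JA(u)u^r\,du$ and $\int_JB(u)u^r\,du$ can be estimated within $\beta/6$ in $\Ot(1)$-time, for $0\le r\le L$ and any interval $J$ with short endpoints. Then in $\Ot(1)$-time we can cut $(0,1]$ into at most two pieces and choose $A$ or $B$ on each, so that the resulting function $S$ satisfies
\[
\int_0^1S\psi\ \le\ \min\Bigl\{\int_0^1A\psi,\ \int_0^1B\psi\Bigr\}+4\eta\int_0^1\psi
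\qquad\text{for every gentle }\psi.
\]
\end{lemma}

\begin{proof}
Put $D=A-B$, $F(s)=\int_0^sD$, and $\mu_r(J)=\int_JF(u)u^r\,du$. For $J=(a,b]$ and $r\ge1$, integration by parts gives
\begin{equation}\label{parts}
\int_JD(u)u^r\,du=F(b)b^r-F(a)a^r-r\mu_{r-1}(J).
\end{equation}
Thus we have estimates $\tilde F$ and $\tilde\mu_r$, for $r<L$, with error at most $\beta$. We take $\tilde F(0)=0$.

(Finding the cut.) Start with $s=1$ and maintain $M=\max\{|\tilde F(s)|,\eta\}$. Suppose that $|\tilde\mu_r(J)|>4M$ for some $r<L$ and some $J\in\{(0,s],(s,1]\}$. Bisect $J_0=J$ a total of $L$ times, always keeping the half with the larger $|\tilde\mu_r|$. Then $|\mu_r(J_{i+1})|\ge|\mu_r(J_i)|/2-2\beta$, so
\[
2^L|\mu_r(J_L)|\ge4M-2^{L+2}\beta=4M-\eta/2 .
\]
Since $J_L$ has length at most $2^{-L}$, we have $|F|\ge4M-\eta/2$ somewhere on its closure. Since $F$ is $K$-Lipschitz and $K2^{-L}\le\eta$, the right endpoint $s'$ of $J_L$ has $|\tilde F(s')|\ge4M-2\eta\ge2M$. Replace $s$ by $s'$ and repeat. Each round doubles $M$, so there are $O(L)$ rounds, and $s$ has $O(L^2)$ bits.

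(Choosing the pieces.) If $M=\eta$ or $|\tilde F(1)|\ge M/2$, use the single piece $(0,1]$. Otherwise, cut at $s$. On a piece $J=(a,b]$, choose $B$ and put $\chi=1$ if $\tilde F(b)\ge\tilde F(a)$; if not, choose $A$ and put $\chi=-1$. When $M>\eta$, every piece has $|\tilde F(b)-\tilde F(a)|\ge M/2$. As $2\beta\le\eta/4$, in all cases
\begin{equation}\label{sign}
\chi\int_JD\ge M/4-\eta/2 .
\end{equation}

(Accuracy.) At termination, $|F|\le3M/2$ at $0$, $s$, and $1$. Also, $|\mu_r(J)|\le2(4M+\beta)\le9M$ for every piece $J$ and $r<L$. By \eqref{parts}, $|\int_JDu^r|\le12rM$ for $1\le r\le L$. For larger $r$, this integral is at most $K$ in absolute value. Hence
\[
\Bigl|\frac1{\psi(0)}\int_JD\psi-\int_JD\Bigr|
\le72M\sum_{r\ge1}r\,512^{-r}+6K\sum_{r>L}512^{-r}\le M/4+\eta .
\]
Together with \eqref{sign}, this gives $\chi\int_JD\psi\ge-\frac32\eta\psi(0)$. That is, on each piece, the weighted integral of the chosen function exceeds that of the other by at most $\frac32\eta\psi(0)$. There are at most two pieces, and $\int_0^1\psi\ge\frac34\psi(0)$.
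\end{proof}

Our weights come from the probability density $\operatorname{sech}(z)/\pi$.

\begin{lemma}[A gentle density]\label{sech}
Let $W$ have density $\operatorname{sech}(z)/\pi$, and let $\psi$ be the density of $c-sW$, where $c\in\mathbb R$ and $s\ge\sigma/2$. Then $\psi$ is gentle on each window, once the window is rescaled to $(0,1]$. Moreover, $|(\ln\psi)'|\le2/\sigma$ and $\Pr[|W|>L]\le2\eta/K$.
\end{lemma}

\begin{proof}
For real $z$ and complex $w$ with $|w|\le1$,
\[
|\cosh(z+w)|\ge\cosh(z+\operatorname{Re}w)\cos(\operatorname{Im}w)\ge e^{-1}\cos(1)\cosh z\ge\tfrac16\cosh z .
\]
By Cauchy's estimate, each Taylor coefficient of $\operatorname{sech}$ at $z$ is at most $6\operatorname{sech}z$ in absolute value. The first claim follows because $\Delta/s\le1/512$. The others follow from $|\tanh z|\le1$ and $\operatorname{sech}z\le2e^{-|z|}$.
\end{proof}

\subsection{Storing the tables}

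Our tables are step functions $G_j:\mathbb R\to\{0,1,\dots,K\}$ that equal $0$ on $(-\infty,0]$ and $H+1$ on $(1,\infty)$. Informally, $G_j(x)$ is the cost of some portfolio within $\{1,\dots,j\}$ whose valuation reaches $x$. The tables need not be monotone, so we write $\uG_j(x)=\min_{y\ge x}G_j(y)$. Omitting or including school $j$ gives the functions
\begin{equation}\label{cand}
A_j(x)=G_{j-1}(x),\qquad B_j(x)=g_j+G_{j-1}\bigl(\Phi_j^{-1}(x)\bigr).
\end{equation}
The recursion of Kapur and Hong takes their minimum on a grid. We splice them instead. A table may then have exponentially many steps, so we store it implicitly. Call $A_j$, $B_j$, and the integer constants in $[0,K]$ the \emph{candidates} at stage $j$.

\begin{lemma}[Table operations]\label{tables}
The tables can be stored so as to support the following operations.
\begin{enumerate}
\item[(a)] In $\Ot(1)$-time, compute a number $\low_j(x)$ with $\uG_j(x-\rho)\le\low_j(x)\le\uG_j(x)$.
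\item[(b)] In $\Ot(1)$-time, estimate within $\beta/12$ any integral of the kind in Lemma \ref{splice}, for a candidate on a rescaled window.
\item[(c)] Let $S$ be given by a partition of $(0,1]$ into $n\le3/\Delta$ intervals with short endpoints and a candidate on each. In $\Ot(n)$-time, build a table equal to $S\circ\omega$ on $(0,1]$, for some increasing, piecewise affine map $\omega:(0,1]\to(0,1]$ whose slopes are at least $1-\rho$.
\end{enumerate}
\end{lemma}

The map $\omega$ may have jumps. The slope bound gives $\omega(x)\ge(1-\rho)x$ and $1-\omega(x)\ge(1-\rho)(1-x)$, so $|\omega(x)-x|\le\rho$.

\begin{proof}
(Representation.) A \emph{node} represents a step function on $(0,1]$. It has a ratio $\theta\in[1/4,3/4]$, two children, and an integer offset for each child. Its function consists of the children's functions plus their offsets, rescaled to $(0,\theta]$ and $(\theta,1]$. The \emph{null node} represents zero; it has $\theta=1/2$, zero offsets, and itself as both children. Every other node has older nodes as children. Nodes may be shared, and they never change after the stage that creates them.

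A \emph{block} is a node together with an offset and an interval on which it is placed. To \emph{open} a block is to replace it by its two child blocks. Each table is one block on $(0,1]$, as is each constant. The function $B_j$ consists of three blocks: a copy of $G_{j-1}+g_j$ on $(\Phi_j(0),\Phi_j(1)]$, and constants on $(-1,\Phi_j(0)]$ and $(\Phi_j(1),3]$.

Let $\delta$ be the largest power of two not exceeding $\rho\Delta/12$, $\beta\Delta/(48K)$, or any $1-f_j$. The construction below creates at most $T=O(m\Delta^{-1}\log(1/\delta))$ nodes in all. Let $P$ be the least integer with $T2^{-P}\le\min\{\beta/24,\rho/8\}$. Both $\log(1/\delta)$ and $P$ are $\Ot(1)$. Stored ratios will be multiples of $2^{-P}$.

Each node stores the minimum of its function and estimates of its moments against $1,u,\dots,u^L$. If its children, with offsets included, have moments $m_r'$ and $m_r''$, then its own are
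\[
m_r=\theta^{r+1}m'_r+(1-\theta)\sum_{i=0}^r\binom ri\theta^{r-i}(1-\theta)^im''_i .
\]
We round the result to a multiple of $2^{-P}$. The coefficients are nonnegative and sum to at most one, so every stored moment has error at most $T2^{-P}$.

(Queries.) Operation (a) is trivial unless $x\in(0,1]$. In that case, repeatedly open the block containing $x$ until its length is at most $\delta$. Return the least of $H+1$ and the minima of this block and the blocks to its right.

To \emph{tile} an interval $J$ for a candidate, repeatedly open any block that is longer than $\delta$ and has an endpoint of $J$ in its interior. Keep the blocks contained in $J$. There are $O(\log(1/\delta))$ of them, each has length at least $\delta/4$, and they miss at most $2\delta$ of $J$. For (b), add their contributions using the binomial formula. In window coordinates, the coefficients are again nonnegative and sum to at most one. The error is therefore at most $T2^{-P}+2\delta K/\Delta\le\beta/12$.

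(Joining.) We next join two adjacent blocks $\mathsf L,\mathsf R$ into one. Measure lengths relative to their total. If both are at least $1/4$, create their parent $(\mathsf L,\mathsf R)$. Otherwise, suppose by symmetry that $|\mathsf R|<1/4$. Open $\mathsf L$ into $\mathsf L_1,\mathsf L_2$, and recursively join $\mathsf L_2$ and $\mathsf R$ into $\mathsf M$. Note that $3/16<|\mathsf L_1|<3/4$. If $|\mathsf L_1|\ge1/4$, return $(\mathsf L_1,\mathsf M)$. If not, open $\mathsf M$ into $\mathsf M_1,\mathsf M_2$, whose lengths lie in $(3/16,39/64)$.
\begin{itemize}
\item If $|\mathsf M_2|\ge1/4$, return $((\mathsf L_1,\mathsf M_1),\mathsf M_2)$. The inner ratio is legal because both lengths exceed $3/16$ and their sum is at most $3/4$.
\item Otherwise $|\mathsf M_1|>1/2$. Open it into $\mathsf N_1,\mathsf N_2$, whose lengths lie in $(1/8,1/2)$, and return $((\mathsf L_1,\mathsf N_1),(\mathsf N_2,\mathsf M_2))$. All three ratios are legal because $|\mathsf L_1|$ and $|\mathsf M_2|$ lie in $(3/16,1/4)$.
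\end{itemize}
Since $\frac34|\mathsf R|<|\mathsf L_2|\le\frac34|\mathsf L|$, the recursion has depth $O(\log(|\mathsf L|/|\mathsf R|))$ and opens only blocks longer than $\mathsf R$.

(Assembly.) For (c), tile the $n$ intervals, which misses at most $6\delta/\Delta\le\rho/2$ in total. Push the tiles together and join them from left to right, creating $O(n\log^2(1/\delta))$ temporary nodes. The surviving new nodes form a binary tree whose leaves are old blocks. Every old block encountered has length at least $\delta/16$, so it lies at depth $O(\log(1/\delta))$ and its length is short. Hence the joins can be done exactly in $\Ot(n)$-time. (To include every node created, enlarge $T$ by a factor $O(\log(1/\delta))$; this does not affect $P=\Ot(1)$.)

Now place the root on $(0,1]$, round each new ratio to a multiple of $2^{-P}$ in $[1/4,3/4]$, and compute the minima and moments of the new nodes. Each rounding lengthens a block by a factor of at most $1+2^{2-P}$. Thus the map $\omega$ that returns each old block to its original position has slopes at least $(1-\rho/2)(1+2^{2-P})^{-T}\ge1-\rho$.
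\end{proof}

\subsection{The recursion}

\begin{algo}[Spliced dynamic program]\label{alg1}
\leavevmode
\begin{enumerate}
\item Set $G_0=H+1$ on $(0,1]$.
\item For $j=1,\dots,m$:
\begin{enumerate}
\item Mark the windows that meet $[\Phi_j(x)-2\zeta,\Phi_j(x)+\zeta]$ for some $x\in\Gamma_j$.
\item On each marked window $(a,b]$, splice $A_j$ with $B_j$. Then splice the result with the constant $g_j+\low_{j-1}(\Phi_j^{-1}(b))$. Call the outcome $S_j$, and put $S_j=A_j$ on unmarked windows.
\item Build $G_j=S_j\circ\omega_j$ by Lemma \ref{tables}(c).
\end{enumerate}
\item Find the largest $x^*\in\Gamma$ with $\low_m(x^*)\le H$. Set $x=x^*-\rho$, $c=H$, and $\Y=\varnothing$.
\item For $j=m,\dots,1$, as long as $x>0$:
\begin{enumerate}
\item If $\low_{j-1}(x-2\rho)\le c$, decrease $x$ by $3\rho$.
\item Otherwise, add $j$ to $\Y$, decrease $c$ by $g_j$, and replace $x$ by $\Phi_j^{-1}(x-2\rho)$ rounded down to a multiple of $\rho$.
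\end{enumerate}
\item Return $\Y$.
\end{enumerate}
\end{algo}

By induction, all functions used at stage $j$ are at most $(j+1)H+1\le K$.

\begin{theorem}[Validity of Algorithm \ref{alg1}]\label{dpthm}
Algorithm \ref{alg1} runs in $\Ot(m+1/\zeta+\sum_j|\Gamma_j|)$-time. It returns a feasible portfolio $\Y$ such that $v(\Y)\ge v(\X)-3\zeta$ for every covered $\X$.
\end{theorem}

\begin{proof}
(One stage.) Let $\xi=y-sW$ with $s\ge\sigma/2$, and let $\psi$ be its density. Call $[y-sL,y+sL]$ its \emph{bulk}, and suppose the bulk lies in $(-\infty,1]$. Let $D\ge0$ be a function such that, on each window meeting the bulk, one of the candidates used to form $S_j$ is at most $D$. We claim that
\begin{equation}\label{stage}
\operatorname{E}[G_j(\xi)]\le\operatorname{E}[D(\xi)]+14\eta .
\end{equation}
Indeed, Lemma \ref{sech} gives $\psi(x)\le e^{2\rho/\sigma}\psi(\omega_j(x))$. Changing variables,
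\[
\int_0^1G_j\psi\le\frac{e^{2\rho/\sigma}}{1-\rho}\int_0^1S_j\psi
\le\int_0^1S_j\psi+\frac{4K\rho}\sigma\le\int_0^1S_j\psi+4\eta .
\]
On the windows meeting the bulk, two applications of Lemma \ref{splice} let us replace $S_j$ by $D$ at a total price of $8\eta$. The other windows and $(1,\infty)$ together contribute at most $K\Pr[|W|>L]\le2\eta$. On $(-\infty,0]$, we have $G_j=0$. This proves \eqref{stage}.

(Following a portfolio.) Fix a nonempty covered $\X$. Let $x_j$ and $c_j$ be the valuation and cost of $\X\cap\{1,\dots,j\}$. We divide the indices from $\min\X$ onward into phases. A phase begins at some $k\in\X$ and continues through the largest $l\le m$ with $Q_l\ge1/2$, where
\[
Q_j=\prod_{i\in\X:\ k<i\le j}(1-f_i).
\]
If $l<m$, then $l+1\in\X$ begins the next phase. We show by induction that each phase begins with
\begin{equation}\label{start}
\uG_{k-1}\bigl(\Phi_k^{-1}(x_k-3L\sigma)\bigr)\le c_{k-1}.
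\end{equation}
For the first phase, this holds because the argument is negative.

Assume \eqref{start}, and for $k\le j\le l$ define $\xi_j=x_j-Q_j\sigma(5L+W)$. Its bulk is
\[
[x_j-6Q_jL\sigma,\ x_j-4Q_jL\sigma]\subseteq[x_j-\zeta,x_j].
\]
If $j\in\X$, then $x_j$ is within $\zeta$ of $\Phi_j(x)$ for some $x\in\Gamma_j$, so every window meeting the bulk is marked. We apply \eqref{stage} in three ways.
\begin{itemize}
\item For $j=k$, every window meeting the bulk ends at or before $x_k-3L\sigma$. By \eqref{start}, its constant candidate is at most $c_k$. Take $D=c_k$.
\item For $j>k$ with $j\notin\X$, take $D=A_j$. Then $D(\xi_j)=G_{j-1}(\xi_{j-1})$.
\item For $j>k$ with $j\in\X$, take $D=B_j$. Since $\xi_j=\Phi_j(\xi_{j-1})$, we have $D(\xi_j)=g_j+G_{j-1}(\xi_{j-1})$.
\end{itemize}
It follows that $\operatorname{E}[G_l(\xi_l)]\le c_l+14m\eta<c_l+1/2$. If $G_l\ge c_l+1$ throughout the bulk, this expectation would be at least $(c_l+1)(1-2\eta/K)\ge c_l+1-2\eta$, a contradiction. Because $G_l$ takes integer values, we conclude that
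\begin{equation}\label{end}
\uG_l(x_l-6Q_lL\sigma)\le c_l .
\end{equation}
If $l<m$, then $(1-f_{l+1})Q_l<1/2$, so $\Phi_{l+1}(x_l-6Q_lL\sigma)\ge x_{l+1}-3L\sigma$. Thus \eqref{end} implies \eqref{start} for the next phase. For the last phase, \eqref{end} gives $\uG_m(v(\X)-\zeta)\le H$, and hence $x^*\ge v(\X)-2\zeta$.

(Recovery.) We claim that $\uG_j(x)\le c$ when iteration $j$ of step 4 begins. This holds for $j=m$ by Lemma \ref{tables}(a). Suppose it holds for $j$, with $x>0$. As $c\le H$, some $y\in[x,1]$ has $G_j(y)\le c$. Then $S_j(z)\le c$ at $z=\omega_j(y)\ge x-\rho$. Inspecting the three candidates, and noting that $\Phi_j^{-1}$ has slope at least one, we get
\[
\uG_{j-1}(x-2\rho)\le c\qquad\text{or}\qquad
\uG_{j-1}\bigl(\Phi_j^{-1}(x-2\rho)\bigr)\le c-g_j .
\]
If the test in step 4(a) succeeds, the claim persists by Lemma \ref{tables}(a). If it fails, the first alternative is false, and the claim persists by the second.

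The claim shows that $c$ stays nonnegative, so $\Y$ is feasible. It also shows that the loop ends with $x\le0$, because $\uG_0(x)=H+1$ for $x>0$. Reading the iterations in reverse, each loses at most $3\rho$, and the maps $\Phi_j$ do not amplify losses. Therefore $v(\Y)\ge x^*-(3m+1)\rho\ge x^*-\zeta$.

(Computation time.) Each point of $\Gamma_j$ marks $O(\zeta/\Delta)=O(L)$ windows. A marked window takes $\Ot(1)$-time and yields at most three intervals. A run of unmarked windows is a single interval. Hence stage $j$ takes $\Ot(1+|\Gamma_j|)$-time. Steps 3 and 4 take $\Ot(1/\zeta+m)$-time.
\end{proof}

\section{Large markets}\label{reduce}

When $m$ is large, even $m/\varepsilon$ operations are more than necessary. We first limit the states at which each school is considered, and then limit the number of schools.

\subsection{A screening rule}\label{screening}

If $h$ cheaper schools all have a larger gain than $j$ at the state $x$, then $j$ is not needed there. Many schools may nevertheless pass this test by tiny margins. We therefore weaken each school slightly, so that it passes by a definite margin at half of the states where it is retained.

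At \emph{level} $i$, school $j$ has probability $(1-\zeta)^if_j$ and utility $\max\{t_j-i\zeta,0\}$. For $x\ge0$, the positive part of its gain is
\[
d_j^i(x)=(1-\zeta)^if_j\max\{t_j-i\zeta-x,0\}.
\]
Directly from this formula,
\begin{equation}\label{levels}
d_j^{i+1}(x')\le(1-\zeta)\,d_j^i(x)\qquad\text{whenever }|x-x'|\le\zeta .
\end{equation}
Let $R=\lceil\log_2|\Gamma|\rceil$.

\begin{algo}[Screening]\label{alg2}
For each $x\in\Gamma$, keep a heap of $h$ entries, all initially $\zeta/m$, and let $\lambda(x)$ be its least entry. Process the schools in ascending order of fee. For school $j$:
\begin{enumerate}
\item Write $N_i=\{x\in\Gamma:d_j^i(x)>\lambda(x)\}$. Try $r=R,R-1,\dots,0$, and stop at the first $r$ with $|N_{3r}|\le2|N_{3r+3}|$.
\item Assign school $j$ the level $3r+1$, and set $\Gamma_j=N_{3r}$.
\item For each $x\in N_{3r+3}$, replace the least entry at $x$ by $d_j^{3r+2}(x)$.
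\end{enumerate}
Return the sets $\Gamma_j$ and the \emph{adjusted market}, in which each school has its assigned level and the schools are reindexed by adjusted utility.
\end{algo}

\begin{theorem}[Validity of Algorithm \ref{alg2}]\label{screenthm}
Algorithm \ref{alg2} runs in $\Ot(m+1/\zeta+\sum_j|\Gamma_j|)$-time, and
\[
\sum_j|\Gamma_j|=\Ot\bigl(\min\{m/\zeta,\ h/\zeta^2\}\bigr).
\]
If $\OPT\le1$, then the adjusted market has a covered portfolio of valuation at least $\OPT-(6R+3)\zeta$.
\end{theorem}

\begin{proof}
(Size.) If no $r$ qualified in step 1, we would have $|N_{3r}|\ge2|N_{3r+3}|+1$ for every $r$. Then $|N_0|\ge2^{R+1}-1>|\Gamma|$, which is impossible. By \eqref{levels}, each replacement in step 3 multiplies an entry by more than $1/(1-\zeta)$. Entries stay in $[\zeta/m,1]$, so there are at most $h|\Gamma|\zeta^{-1}\ln(m/\zeta)$ replacements. School $j$ makes at least $|\Gamma_j|/2$ of them. Together with $|\Gamma_j|\le|\Gamma|$, this proves the bound on $\sum_j|\Gamma_j|$.

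(Computation time.) Store the untouched entries of each heap as a counter. The set $N_i$ corresponds to the points $(x,\lambda(x))$ lying strictly below a line. Overmars and van Leeuwen (1981) maintain the convex hull of $n$ planar points under insertions, deletions, and extreme-point queries in $O(\log^2n)$-time per operation. By deleting extreme points until none lies below the line, and then restoring them, we list $N_i$ in $\Ot(1+|N_i|)$-time. Step 1 lists $O(R)$ sets, all contained in $\Gamma_j$.

(Accuracy.) Let $v'$ be the valuation in the adjusted market. Choose a feasible $\X$ that maximizes $v'(\X)-|\X|\zeta/m$. Break ties by minimizing the sum of its members' positions $1,2,\dots$ in the processing order. Levels are at most $3R+1$, so Lemma \ref{basic}(b) gives
\[
\OPT-2(3R+1)\zeta-\zeta\le v'(\X)\le1 .
\]
Take $j\in\X$, with level $3r+1$. Let $x$ be the state at which it is applied in the adjusted market, and let $x'\in\Gamma$ be nearest to $x$. Suppose that $x'\notin\Gamma_j$. By \eqref{levels}, the adjusted gain of $j$ at $x$ is at most $d_j^{3r}(x')\le\lambda(x')$, where the heap is taken just before $j$ is processed.

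If an entry of this heap is untouched, then $\lambda(x')=\zeta/m$. Deleting $j$ then lowers $v'$ by at most $\zeta/m$, contrary to the choice of $\X$.

Otherwise, the entries came from $h$ distinct earlier schools. Since $|\X|\le h$ and $j\in\X$, one of them, say $k$, lies outside $\X$. Its entry was computed one level above its assigned level. By \eqref{levels}, its adjusted gain at $x$ is at least that entry, and hence at least $\lambda(x')$. Put $k$ in the place of $j$ in the composition. The result does not decrease, so by Lemma \ref{basic}(a), neither does $v'$. As $g_k\le g_j$ and $k$ was processed earlier, this again contradicts the choice of $\X$. Therefore $\X$ is covered.
\end{proof}

\subsection{Bundling schools of equal utility}

Schools of equal utility combine additively once probabilities are expressed as hazards. We begin with the additive statement. Its proof uses a theorem of Scherk (1955): if subsets $U,V$ of $\mathbb Z/w\mathbb Z$ both contain $0$, and $u+v=0$ with $u\in U$, $v\in V$ only when $u=v=0$, then $|U+V|\ge|U|+|V|-1$.

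\begin{lemma}[Bundling]\label{bundle}
Consider $n$ items with nonnegative costs and integer sizes in $[q,2q)$. With $O(n\log n)$ operations, we can partition them into $O(q\log(2qn))$ bundles with the following property. For every set of items of total size $w^*$, some union of bundles costs no more and has total size at least $(1-4/q)w^*$.
\end{lemma}

\begin{proof}
(Construction.) Order the items by ascending cost per unit size. For each power of two $r\le q$, consider the sizes that occur at least $r$ times. \emph{Select} the $\lceil3q/r\rceil$ of them whose $r$th items come first, or all of them if there are fewer. Make singleton bundles of the first $6r$ items of each selected size. This gives $O(q)$ singletons for each $r$. Next, cut the order at the positions $n_0=0$, $n_{i+1}=n_i+1+\lfloor n_i/q\rfloor$, and bundle the remaining items between consecutive cuts. This gives $O(q\log(2n))$ further bundles.

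(Large sets.) Suppose $w^*\ge q^2$. The longest prefix of total size at most $w^*$ costs no more than any set of total size $w^*$. It falls short by less than $2q\le2w^*/q$, and it has at most $w^*/q$ items. Retreating to the previous cut discards at most $w^*/q^2$ items, of total size at most $2w^*/q$, and leaves a union of bundles.

(Small sets.) Suppose $w^*<q^2$. Among the cheapest sets of total size exactly $w^*$, let $\mathcal S$ have the lexicographically greatest incidence vector. Then $|\mathcal S|<q$. Moreover, no nonempty part of $\mathcal S$ can be exchanged for outside items of the same total size that all precede it. In particular, $\mathcal S$ takes an initial segment of the items of each size. We show that it consists of singletons.

Let $\mathcal S$ contain $k$ items of size $w$. Every size is selected for $r=1$, so we may assume $k\ge3$. Choose a power of two $r$ with $3r\le k<6r$. It suffices to show that $w$ is selected for this $r$.

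If it is not, then the first $r$ items of the selected sizes number at least $3q$, and all precede the $r$th item of size $w$. More than $2q>w$ of them lie outside $\mathcal S$. Call these \emph{spare}. Distinct selected sizes have distinct nonzero residues modulo $w$. For $i\le r$, let $U_i$ consist of $0$ and the residues of those spare items that are the $i$th of their size.

Suppose no nonempty set of at most $r$ spare items has total size divisible by $w$. Then Scherk's theorem applies repeatedly and gives
\[
|U_1+\dots+U_r|\ge1+\sum_{i=1}^r(|U_i|-1)>w,
\]
which is impossible. So some such set has total size $aw$, where $1\le a<2r$. The last $a$ items of size $w$ in $\mathcal S$ come after the $r$th, and hence after all spare items. This is a forbidden exchange.
\end{proof}

\begin{theorem}[Market reduction]\label{kernel}
In $\Ot(m)$-time, a market can be replaced by one with $\Ot(1/\varepsilon^2)$ schools and the same budget, such that any $(1-O(\varepsilon))$-optimal portfolio of the new market yields one of the original.
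\end{theorem}

\begin{proof}
Apply Lemma \ref{normal}, and define the hazards $\alpha_j=-\ln(1-f_j)$. Integrating the tail probability of the best offer gives
\begin{equation}\label{hazard}
v(\X)=\int_0^\infty\Bigl(1-\exp\Bigl(-\sum_{j\in\X:\ t_j>s}\alpha_j\Bigr)\Bigr)\,ds .
\end{equation}
By concavity of $1-e^{-y}$, retaining a fraction $1-\gamma$ of the total hazard at each utility retains at least that fraction of the valuation.

Let $q=\lceil8/\varepsilon\rceil$. Round each $t_j$ and each $\alpha_j$ down to the form $w2^e$, with integers $w\in[q,2q)$ and $e$. Allowing relative error $2/q$, this requires only $\Ot(1)$ bits of each logarithm. Group the schools by their utility and the exponent of their hazard. By Lemma \ref{normal}, there are $O(q\log^2(m/\varepsilon))$ groups.

Apply Lemma \ref{bundle} to each group, using the integers $w$ of the hazards as sizes. By \eqref{hazard}, a bundle is equivalent to one school with the common utility, the total hazard, and the total fee. Discard the bundles that cost more than $H$, and round the new probabilities down with relative error at most $\varepsilon$. There remain $\Ot(q^2)$ schools. Each step after Lemma \ref{normal} lowers the optimum by a relative $O(\varepsilon)$, and none overstates the valuation of a portfolio.
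\end{proof}

\subsection{Fully polynomial-time approximation scheme}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{normal}, and let $u=\max_jf_jt_j$, so that $u\le\OPT\le mu$. Choose $\zeta=\Theta(\varepsilon/\log(1/\varepsilon))$ with $(6R+6)\zeta\le\varepsilon$. For each of the $O(\log m)$ powers of two $U\in[u,2mu]$, divide the utilities by $U$, run Algorithm \ref{alg2}, and run Algorithm \ref{alg1} on its output. Every run returns a feasible portfolio. Evaluate these portfolios within $\varepsilon u$ by Lemma \ref{basic}(a), and return the best.

(Accuracy.) One choice of $U$ has $1/2<\OPT/U\le1$. By Theorems \ref{dpthm} and \ref{screenthm}, its run returns a portfolio whose adjusted, scaled valuation is at least $\OPT/U-(6R+6)\zeta$. Undoing the adjustment can only raise the valuation. This portfolio is therefore $(1-2\varepsilon)$-optimal in the normalized market.

(Computation time.) The same theorems give the bound $\Ot(m+\min\{m/\varepsilon,h/\varepsilon^2\})$. If $1/\varepsilon^3$ is smaller than both terms in the minimum, first apply Theorem \ref{kernel}. On the reduced market, the term $m/\varepsilon$ becomes $\Ot(1/\varepsilon^3)$.
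\end{proof}

\section{Conclusion and ideas for future research}\label{concl}

The college application problem has a deterministic FPTAS whose running time is nearly linear in the number of schools. The table below compares the bounds.

\begin{center}
\begin{tabular}{l|lll}
\textbf{Algorithm}&\textbf{Reference}&\textbf{Fees}&\textbf{Computation time}\\\hline
Fixed-point tables&Kapur and Hong (2022)&Real&$O(m^3/\varepsilon)$\\
Splicing&Theorem \ref{dpthm}&Integer&$\Ot(m/\varepsilon)$\\
Screening and splicing&Theorems \ref{dpthm} and \ref{screenthm}&Integer&$\Ot(m+h/\varepsilon^2)$\\
Bundling and splicing&Theorems \ref{dpthm} and \ref{kernel}&Integer&$\Ot(m+1/\varepsilon^3)$
\end{tabular}
\end{center}

The hidden factors are large, and we have not tested the algorithms numerically. Two theoretical questions remain.

\subsection{Dependence on the tolerance}

When $h$ is polylogarithmic, our bound is $\Ot(m+\varepsilon^{-2})$, matching the knapsack bound of Chen et al.\ (2024) and Mao (2024). We do not know whether this is attainable for every $h$. The difficulty in adapting their methods is that exchanging schools of different utilities moves the states at which the other schools are applied.

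\subsection{Dependence on the budget}

The splicing argument makes the expected cost error smaller than one and then appeals to integrality. This is the source of the factors of $\log H$. It would be interesting to find a near-linear scheme whose number of arithmetic operations does not depend on the fees.

\section*{References}
\begingroup
\small\parindent-2em\leftskip2em\parskip2pt
\leavevmode\par

Ashvinkumar, Vikrant. 2026. ``A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs.'' arXiv:2610.18337.

Awerbuch, Baruch. 1985. ``Complexity of Network Synchronization.'' \emph{Journal of the ACM} 32 (4): 804--23.

Beier, Ren\'e and Berthold V\"ocking. 2004. ``Random Knapsack in Expected Polynomial Time.'' \emph{Journal of Computer and System Sciences} 69 (3): 306--29.

Blelloch, Guy, Daniel Ferizovic, and Yihan Sun. 2016. ``Just Join for Parallel Ordered Sets.'' In \emph{Proceedings of SPAA 2016}.

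Bringmann, Karl. 2024. ``Knapsack with Small Items in Near-Quadratic Time.'' In \emph{Proceedings of STOC 2024}. arXiv:2308.03075.

Chade, Hector and Lones Smith. 2006. ``Simultaneous Search.'' \emph{Econometrica} 74 (5): 1293--1307.

Chen, Lin, Jiayi Lian, Yuchen Mao, and Guochuan Zhang. 2024. ``A Nearly Quadratic-Time FPTAS for Knapsack.'' In \emph{Proceedings of STOC 2024}. arXiv:2308.07821.

Chen, Lin, Jiayi Lian, Yuchen Mao, and Guochuan Zhang. 2026. ``From Convolution to Knapsack Approximation.'' arXiv:2611.22809.

Jin, Ce. 2024. ``0-1 Knapsack in Nearly Quadratic Time.'' In \emph{Proceedings of STOC 2024}. arXiv:2308.04093.

Kapur, Max and Sung-Pil Hong. 2022. ``The College Application Problem.'' arXiv:2205.01869.

Liu, Yu. 2026. ``A PTAS for Non-Adaptive Stochastic Top-$k$ Sum under General Combinatorial Constraints.'' arXiv:2609.03685.

Mao, Xiao. 2024. ``$(1-\epsilon)$-Approximation of Knapsack in Nearly Quadratic Time.'' In \emph{Proceedings of STOC 2024}. arXiv:2308.07004.

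Nievergelt, J\"urg and Edward Reingold. 1973. ``Binary Search Trees of Bounded Balance.'' \emph{SIAM Journal on Computing} 2 (1): 33--43.

Overmars, Mark and Jan van Leeuwen. 1981. ``Maintenance of Configurations in the Plane.'' \emph{Journal of Computer and System Sciences} 23 (2): 166--204.

Rytter, Wojciech. 2003. ``Application of Lempel--Ziv Factorization to the Approximation of Grammar-Based Compression.'' \emph{Theoretical Computer Science} 302: 211--22.

Scherk, Peter. 1955. ``Distinct Elements in a Set of Sums.'' \emph{American Mathematical Monthly} 62 (1): 46--47.

Segev, Danny and Sahil Singla. 2021. ``Efficient Approximation Schemes for Stochastic Probing and Prophet Problems.'' In \emph{Proceedings of EC 2021}.

Vaughn, Trevor. 2026. ``Simpler Algorithms for Knapsack, Subset Sum, and Min-Plus Convolution.'' arXiv:2609.37449.

\endgroup
\end{document}
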